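# Wavelet estimation of a time-varying autoregressive coefficient when all other parameters are arbitrary

Claude

*Autonomous unpublished manuscript*

We study the estimation of one coefficient function $a_i$ of a time-varying autoregression of order $p$. The other coefficients and the innovation variance may take new values at every time point, subject only to stability. The process then need not be locally stationary, and there are $p$ nuisance parameters per observation. For Gaussian innovations we show that the minimax $L_2$ risk over a Besov class of smoothness $m$ is of exact order $((\log T)^{(p-1)/2}/T)^{2m/(2m+1)}$; the lower bound excludes only the case $p=2$, $i=1$. A wavelet threshold estimator attains this rate without knowledge of $m$. For other innovation laws we obtain rates in which the smoothness of the innovation density replaces that of the nuisance functions. In the Gaussian case, any positive Hölder exponent of the nuisance functions removes the logarithm, and we then find the exact minimax constant for a time-invariant last coefficient.

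*Keywords:* incidental parameters; minimax rates; non-stationary processes; nonlinear thresholding; time-varying autoregression

## 1. Introduction

An autoregression with changing parameters is the simplest model for a signal with a changing spectrum. In the rescaled form of Dahlhaus (1997), one observes

$$X_t+\sum_{j=1}^p a_j(t/T)X_{t-j}=\sigma(t/T)\varepsilon_t,\qquad t=1,\dots,T,\tag{1.1}$$

with independent, identically distributed innovations of mean zero and variance one. We take $p\ge2$ and $X_t=0$ for $t\le0$. The theory of this model rests on local stationarity: all parameter functions move slowly, so that short stretches of data look stationary.

Dahlhaus, Neumann and von Sachs (1999) thresholded least-squares wavelet coefficients and obtained the rate $(\log T/T)^{2m_i/(2m_i+1)}$ for $a_i$, where $m_i$ is the smoothness of $a_i$ alone. The other functions are absent from this rate but not from the assumptions. Every $a_j$ must lie in a Besov class whose members have a square-integrable derivative, and $\sigma$ must be continuous.

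Later minimax results on recursive estimation (Moulines *et al.* 2005) and forecasting (Giraud *et al.* 2015) impose smoothness on the whole coefficient vector. Fan and Zhang (1999) treat coefficients of unequal smoothness in regression, and Zhang and Wu (2012) estimate constant coefficients at the parametric rate in the presence of varying ones. In both papers the remaining coefficients are smooth.

We ask how much has to be known about the other functions in order to estimate $a_i$. The answer is that stability is enough. The other parameters may form arbitrary sequences, so that they are incidental in the sense of Neyman and Scott (1948). For Gaussian innovations this has the effect of dividing the sample size by $(\log T)^{(p-1)/2}$. Apart from one case that we leave open, no estimator can lose less. For $p\le3$ the resulting rate is no slower than the one which Dahlhaus *et al.* (1999) obtained under local stationarity.

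Our estimator uses the times at which the regressors $X_{t-j}$, $j\ne i$, are all close to zero. At such times their coefficients hardly matter. These regressors inherit a smooth density from the innovations, whatever the parameters do. A kernel of infinite order therefore removes the remaining bias with a very large bandwidth, of order $(\log T)^{-1/2}$ in the Gaussian case. For the lower bound we link $X_t$ to $X_{t-i}$ through the other lags. Rare random perturbations along these links imitate a change in $a_i$, except where the intermediate observations are close to zero.

Several ingredients have earlier sources.

- Honoré and Kyriazidou (2000) localize, in a panel model, on a set where incidental parameters drop out.
- Logarithmic bandwidths for very smooth densities go back to Davis (1975). Kim (2014) proves a logarithmic lower bound for normal mixtures.
- Priors with prescribed moments are used by Lepski *et al.* (1999) and Wang *et al.* (2008).
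- For Hölder continuous nuisance functions we use an estimating function that is orthogonal to higher order. See Waterman and Lindsay (1996), Mackey *et al.* (2018), Bonhomme *et al.* (2026) and Escanciano and Terschuur (2026). We combine it with several independent pilot estimates, as in Newey and Robins (2018).

Section 2 contains the assumptions, the estimator and the main results. Section 3 states the properties of the empirical coefficients and a bound on the information in the data. Section 4 gives two examples. The theorems are proved in Section 5, using auxiliary results derived in Sections 6 and 7 and the Appendix.

## 2. Assumptions and the main results

Fix $i\in\{1,\dots,p\}$ and put $d=p-1$. We call $\sigma$ and the $a_j$, $j\neq i$, the nuisance functions. With $Z_t=-X_{t-i}$ and $W_t=(X_{t-j})_{j\ne i}\in\mathbb R^d$, the model reads

$$X_t=\theta_tZ_t+b_t'W_t+\sigma_t\varepsilon_t,\tag{2.1}$$

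where $\theta_t=a_i(t/T)$, $b_t=-(a_j(t/T))_{j\ne i}$ and $\sigma_t=\sigma(t/T)$.

We write $\|\cdot\|$ for the norm of $L_2[0,1]$, $\|\cdot\|_q$ for the $L_q$ norm of a random variable, and $|\cdot|$ for Euclidean and operator norms. The $\sigma$-field generated by $\varepsilon_s$, $s\le t$, is $\mathcal G_t$. Positive constants $c,C$ may change from line to line.

Let $\{\psi_{jk}\}_{j\ge j_0-1}$ be an orthonormal basis of $L_2[0,1]$ of the type constructed by Cohen *et al.* (1993), where level $j_0-1$ holds the scaling functions. For $1\le p_i,q_i\le\infty$ we consider the Besov class

$$\mathcal F=\Big\{\sum_{j,k}\beta_{jk}\psi_{jk}:\ \Big\|\big(2^{j(m+1/2-1/p_i)}\|\beta_{j\cdot}\|_{\ell_{p_i}}\big)_j\Big\|_{\ell_{q_i}}\le C_{\mathcal F}\Big\}.$$

**Assumption 1.** The wavelets have regularity $r>m$.

**Assumption 2.** $\tilde s:=m+1/2-1/\tilde p>1$, where $\tilde p=\min\{p_i,2\}$.

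These are the conditions of Dahlhaus *et al.* (1999), now imposed on $a_i$ only. They give

$$\|\beta_{j\cdot}\|_{\ell_2}\le\|\beta_{j\cdot}\|_{\ell_{\tilde p}}\le C2^{-j\tilde s}.\tag{2.2}$$

Hence $\|a_i'\|\le C$, and $a_i$ is Hölder continuous of order $1/2$. We also allow $\mathcal F$ to be the class of constant functions. We denote this case by $m=\infty$ and read $2m/(2m+1)$ as one.

Let $A_t$ be the companion matrix of (1.1) at time $t$. Fix $0<\varrho<1$ and $C_0\ge2\varrho^{-p}$.

**Assumption 3.** For all $0\le s<t\le T$, $\ |A_tA_{t-1}\cdots A_{s+1}|\le C_0\varrho^{t-s}$ and $C_0^{-1}\le\sigma_t\le C_0$.

With suitable constants, the first condition holds for arbitrary sequences with $\sum_j|a_j|\le c<1$. For Hölder continuous coefficients it follows from the usual uniform root condition (Moulines *et al.* 2005). Since the companion matrix at $a=0$ is nilpotent, our choice of $C_0$ admits all sequences with values in some fixed neighbourhood of $a=0$, $\sigma=1$.

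Define

$$R_T(\mathcal F)=\inf_{\hat a}\sup \mathrm E\|\hat a-a_i\|^2,$$

where the supremum is over all $(a_1,\dots,a_p,\sigma)$ that satisfy Assumption 3 and have $a_i\in\mathcal F$.

We now describe the estimator. Let $K$ be a real Schwartz function on $\mathbb R^d$ whose Fourier transform equals one on the unit ball. For $\Lambda\ge1$ put

$$K_\Lambda(w)=\Lambda^dK(\Lambda w),\qquad g_t=Z_t\,I(|Z_t|\le1)\,K_\Lambda(W_t),\qquad \eta=(\Lambda^d/T)^{1/2},$$

with $g_t=0$ for $t\le p$. Divide $\{1,\dots,T\}$ into consecutive cells $\mathcal I$ with $\eta T\le\#\mathcal I\le3\eta T$. Identify time $t$ with the interval $((t-1)/T,t/T]$. The *raw estimate* $\tilde a$ takes on the cell $\mathcal I$ the value

$$\sum_{t\in\mathcal I}X_tg_t\Big/\sum_{t\in\mathcal I}Z_tg_t,\tag{2.3}$$

truncated to $[-C_0-1,C_0+1]$ and set to zero if the denominator vanishes.

The empirical coefficients are $\tilde\beta_{jk}=\int\tilde a\,\psi_{jk}$. With the soft threshold rule $\delta^{(\mathrm s)}(x,\lambda)=(|x|-\lambda)_+\operatorname{sgn}(x)$, put

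$$\hat a_J=\sum_{2^j\le1/\eta}\ \sum_k\delta^{(\mathrm s)}\big(\tilde\beta_{jk},\,2^{j-J}\eta\, I(j>J)\big)\psi_{jk},\qquad J\ge j_0.$$

We choose $J$ by the method of Lepski (1991), which Juditsky (1997) applied to thresholds. For a sufficiently large constant $C_1$, let

$$\hat a=\hat a_{\hat J},\qquad \hat J=\min\{J:\ \|\hat a_J-\hat a_{J'}\|^2\le4C_12^{J'}\eta^2\ \text{ for all }J'>J\}.\tag{2.4}$$

If $m=\infty$, we use $\hat a=\int\tilde a$ instead.

**Theorem 2.1.** *Let the innovations be Gaussian and let Assumptions 1–3 hold. If $(p,i)\ne(2,1)$, then*

$$R_T(\mathcal F)\asymp\left(\frac{(\log T)^{(p-1)/2}}{T}\right)^{2m/(2m+1)}.$$

*The upper bound holds for all $(p,i)$. With $\Lambda=C\sqrt{\log T}$ and $C$ large, the estimator (2.4) attains it simultaneously for all Besov classes that satisfy Assumptions 1 and 2.*

The estimator does not rely on normality.

**Assumption 4.** The innovations have a positive density $f$, $\mathrm E\varepsilon_t^{16}<\infty$, and one of the following holds:

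(a) $f$ has finite Hölder norm of order $\gamma>0$ on $\mathbb R$;

(b) the characteristic function satisfies $|\hat f(x)|\le C\exp(-c|x|^\alpha)$ for some $\alpha\in(0,2]$.

**Theorem 2.2.** *Let Assumptions 1–4 hold. With a suitable $\Lambda$, the maximal risk of $\hat a$ is*

$$O\big(T^{-2/(2+1/m+(p-1)/(\gamma+1))}\big)\quad\text{in case (a)},$$

$$O\big(((\log T)^{(p-1)/\alpha}/T)^{2m/(2m+1)}\big)\quad\text{in case (b)}.$$

Our last result shows that the logarithm in Theorem 2.1 disappears under any Hölder condition, however weak.

**Assumption 5.** For some $0<H<1/2$ and $C_H>0$, each nuisance function $g$ satisfies $|g(u)-g(v)|\le C_H|u-v|^H$.

Let $R_T^H(\mathcal F)$ be the minimax risk under this additional restriction, and put

$$V_{n,d}=\binom{n-1+d/2}{n-1}.$$

For fixed $d$ we have $V_{n,d}\asymp n^{d/2}$.

**Theorem 2.3.** *Let the innovations be Gaussian and let Assumptions 1–3 and 5 hold.*

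*(i) For every $i$ and $H$, $R_T^H(\mathcal F)\asymp T^{-2m/(2m+1)}$. One estimator attains this rate for all Besov classes that satisfy Assumptions 1 and 2.*

*(ii) If $i=p$, $m=\infty$ and $1/(2H)$ is not an integer, then*

$$\lim_{T\to\infty}T\,R_T^H(\mathcal F)=V_{n,p-1},\qquad n=\lfloor1/(2H)\rfloor.$$

**Remark 2.4.** By conditioning, the upper bounds extend to random nuisance sequences that are independent of the innovations and satisfy the assumptions almost surely. Their law need not be known or stationary. In Theorem 2.2 the tuning uses $f$ only through the constants in Assumption 4 and a lower bound on a compact interval. In case (a), $\Lambda$ also depends on $m$.

**Remark 2.5.** For $(p,i)=(2,1)$ we prove only the lower bound $cT^{-2m/(2m+1)}$, and we do not know whether the logarithm is needed. We do not claim that the rates in Theorem 2.2 are optimal for non-Gaussian laws.

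## 3. Statistical properties of the empirical coefficients

We say that a random function $e$ is *noise of level $\eta$* if its wavelet coefficients satisfy

$$\mathrm E\big(e_{jk}^{16}\mid e_{jk'},\,k'\le k-C_*\big)\le C_*\eta^{16}\qquad\text{for }2^j\le1/\eta\text{ and all }k.\tag{3.1}$$

Here $C_*$ is an integer which, for large $T$, does not depend on $\mathcal F$. All bounds below are uniform over the parameter classes.

**Proposition 3.1.** *Let Assumptions 1–4 hold, $\Lambda\to\infty$ and $\eta\to0$. Put $\Delta=\Lambda^{-\gamma-1}$ in case (a) and $\Delta=\exp(-c\Lambda^\alpha)$ in case (b). Then the raw estimate (2.3) can be written as $\tilde a=a_i+e+R$, where $e$ is noise of level $\eta$ and*

$$\mathrm E\Big(\int e\Big)^2\le C\eta^2,\qquad \mathrm E\|R\|^2\le C(\eta^2+\Delta^2).$$

Under Assumption 5 a different raw estimate, constructed in Section 7.2, reaches the usual noise level.

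**Proposition 3.2.** *Under the assumptions of Theorem 2.3 there is an estimate $\tilde a=a_i+e+R$ such that $e$ is noise of level $T^{-1/2}$ and $\mathrm E\|R\|^2=O(T^{-2r/(2r+1)})$. If $a_i$ is constant, then $T\,\mathrm E(\int\tilde a-a_i)^2$ is bounded. For $i=p$ this quantity is at most $V_{n,d}+o(1)$, where $n=\lfloor1/(2H)\rfloor$.*

To show that these noise levels cannot be improved, we let the law of the nuisance functions depend on the vector $h=(a_i(t/T))_{t\le T}$. Put $L=\lceil(\log T)^p\rceil$ and divide $\{1,\dots,T\}$ into consecutive blocks $B$ with $L\le\#B\le2L$.

**Proposition 3.3.** *Let the innovations be Gaussian, and consider one of the following cases:*

*(a) $(p,i)\ne(2,1)$, $\bar h=T^{-1/4}$ and $V=c(\log T)^{d/2}$ with $c$ small;*

*(b) $2i>p$, $\bar h=T^{-1/2}\log T$ and $V=V_{n,d}$, where $n\ge1$ and $nH<1/2$;*

*(c) $\bar h=T^{-1/4}$ and $V=1$.*

*For large $T$ there are priors $\Pi_h$, $h\in[-\bar h,\bar h]^T$, on a common finite set of nuisance functions, with weights that are polynomials in $h$. On this set Assumption 3 holds, and so does Assumption 5 in cases (b) and (c). The resulting mixture density $P_h$ of the data satisfies, uniformly in $h$ and $w\in\mathbb R^T$,*

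$$\mathrm E_h\Big(\sum_tw_t\frac{\partial\log P_h}{\partial h_t}\Big)^2\le\frac{1+o(1)}V\sum_tw_t^2+C\sum_B\max_{t\in B}w_t^2.\tag{3.2}$$

## 4. Some examples

**Example 1.** Let $p=2$, $\sigma=1$, $a_2=0$ and $a_1(t/T)=(-1)^t\tau$ with $0<\tau<1$. The variance of $X_t$ tends to $1/(1-\tau^2)$, the lag-one correlations alternate in sign, and the lag-two correlation tends to $-\tau^2$. The Yule–Walker equations, averaged over a long segment, therefore have the limiting solution $(0,\tau^2)$. They report a second coefficient that is not there.

With $\tau=cT^{-H}$ the example satisfies Assumption 5. The spurious coefficient is then of larger order than $T^{-1/2}$ whenever $H<1/4$. In contrast, our estimator of a constant $a_2$ has mean squared error $O(\sqrt{\log T}/T)$ even for fixed $\tau$.

**Example 2.** For a constant last coefficient, Theorem 2.3(ii) gives the following limits of $T\,R_T^H$.

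| $H$ | $(1/4,1/2)$ | $(1/6,1/4)$ | $(1/8,1/6)$ | $(1/10,1/8)$ |
|---|---|---|---|---|
| $p=2$ | 1 | 3/2 | 15/8 | 35/16 |
| $p=3$ | 1 | 2 | 3 | 4 |

The value one is the maximum of the classical asymptotic variance $1-a_p^2$. For $p=3$ the limit is simply $\lfloor1/(2H)\rfloor$, and without any smoothness $T\,R_T\asymp\log T$.

## 5. Proofs of the main theorems

**Lemma 5.1.** *Let Assumption 2 hold and let $\tilde a=a_i+e+R$, where $a_i\in\mathcal F$ and $e$ is noise of level $\eta\to0$. If $C_1$ is large enough in terms of $C_*$, then the estimator (2.4) satisfies*

$$\mathrm E\|\hat a-a_i\|^2\le C\big(\eta^{4m/(2m+1)}+\mathrm E\|R\|^2\big).$$

*Proof.* Put $\Theta_j=\eta^{-4}\sum_ke_{jk}^4$. Split the indices $k$ into residue classes modulo $C_*$, and centre each term at its conditional mean given the earlier terms of its class. By (3.1) and Burkholder's inequality, $\Theta_j\le C2^j+\Theta_j'$ with $\mathrm E(\Theta_j')^4\le C2^{2j}$. The variable $\Xi=\sup_j(\Theta_j'-2^j)_+$ therefore satisfies

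$$\mathrm E\,\Xi\le\sum_j2^{-3j}\mathrm E(\Theta_j')^4\le C,\qquad \Theta_j\le C2^j+\Xi.$$

We use the elementary inequality

$$|\delta^{(\mathrm s)}(x+y+z,\lambda)-x|\le\min\{|x|,2\lambda\}+|y|I(|y|>\lambda)+|z|,$$

where $x,y,z$ are the coefficients of $a_i,e,R$. If $2^J\ge\Xi$, the squares of the middle terms sum to at most

$$\eta^2\sum_{j\le J}(2^{j+1}\Theta_j)^{1/2}+\eta^2\sum_{j>J}4^{J-j}\Theta_j\le C2^J\eta^2,$$

with $C$ depending only on $C_*$. By (2.2), and since $\tilde s\tilde p>1\ge2-\tilde p$, the squares of the first terms sum to at most

$$C\sum_{j>J}(2^{j-J}\eta)^{2-\tilde p}\,2^{-j\tilde s\tilde p}\le C2^J\eta^2\big(\eta2^{J(m+1/2)}\big)^{-\tilde p}.$$

The levels with $2^j>1/\eta$ contribute $O(\eta^2)$.

Let $J^*$ be the smallest $J\ge j_0$ with

$$2^J\ge\max\{C'\eta^{-2/(2m+1)},\ \Xi,\ \|R\|^2/\eta^2\},$$

where $C'$ is large in terms of $\mathcal F$. We have shown that $\|\hat a_J-a_i\|^2\le C_12^J\eta^2$ for all $J\ge J^*$. Hence $\hat J\le J^*$, and the triangle inequality gives $\|\hat a-a_i\|^2\le9C_12^{J^*}\eta^2$. Taking expectations proves the lemma. □

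*Proof of the upper bounds in Theorems 2.1–2.3.* By Proposition 3.1 and Lemma 5.1, the risk is $O(\eta^{4m/(2m+1)}+\Delta^2)$. For $m=\infty$ this follows from the proposition alone.

In case (b) of Assumption 4, take $\Lambda=C(\log T)^{1/\alpha}$ with $C$ so large that $\Delta\le T^{-1}$. Gaussian innovations have $\alpha=2$. In case (a), take $\Lambda=T^{1/(d+(\gamma+1)(2+1/m))}$, which balances the two terms.

For Theorem 2.3, use the raw estimate of Proposition 3.2 and $\eta=T^{-1/2}$. □

*Proof of the lower bounds.* We use the van Trees inequality (Gill and Levit 1995) in the following form. Suppose that a smooth one-parameter family has Fisher information at most $I_0$. Under the prior density $A^{-1}\cos^2(\pi x/(2A))$ on $[-A,A]$, every estimator has Bayes quadratic risk at least $(I_0+\pi^2/A^2)^{-1}$. We apply this to the mixtures $P_h$, whose Bayes risks are lower bounds for the minimax risks. In all three cases of Proposition 3.3 we have $V=o(L)$.

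For $m=\infty$, take $w_t=1$ and $A=\bar h$. By (3.2), $I_0\le(1+o(1))T/V$, while $\bar h^{-2}=o(T/V)$. The risk is thus at least $(1+o(1))V/T$. Cases (a), (b) and (c) give the assertions for constant coefficients in Theorems 2.1, 2.3(ii) and 2.3(i), respectively.

For a Besov class, use case (a) or (c) and choose $j$ with $2^{j(2m+1)}\asymp T/V$. Let $a_i=\sum_k\beta_{jk}\psi_{jk}$, where the $\beta_{jk}$ are independent and have the above prior with $A=c2^{-j(m+1/2)}$. Then $a_i\in\mathcal F$. Since $m>1$, we also have $\sup|a_i|\le C2^{-jm}\le T^{-1/4}$ for large $T$.

The weights $w_t=\psi_{jk}(t/T)$ are $O(2^{j/2})$ and vanish outside $O(T2^{-j})$ consecutive times. Hence (3.2) bounds the information about $\beta_{jk}$ by $CT/V$. Apply the van Trees inequality to each coefficient, conditionally on the others. Summing over $k$ gives the lower bound $c2^jV/T\asymp(V/T)^{2m/(2m+1)}$. □

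## 6. Least favourable mixtures

In this section the innovations are Gaussian. In Lemmas 6.1 and 6.2 we have $a_i=0$, norms and expectations refer to independent standard normal $X_s$, and constants depend only on $p$.

Fix $t>2p$. Call a graph on $\{t-2p,\dots,t\}$ *admissible* if every edge has a length in $\{1,\dots,p\}\setminus\{i\}$ and every vertex has at most one earlier neighbour. Given such a graph, let $y$ be the vector of the squares $X_s^2$ at all vertices and the products $X_sX_{s'}$ along all edges. Fix $\tau_0\in(0,1)$ small enough, in particular so that $\exp(\tau_0\sum_l|y_l|)\in L_4$. For $\max_l|\omega_l|\le\tau\le\tau_0$, put

$$\mathcal L_\omega=e^{\omega'y}/\mathrm Ee^{\omega'y}.$$

This is the likelihood ratio, relative to white noise, of a model (1.1) with $a_i=0$. To see this, integrate out the variables from the latest to the earliest. Each has at most one remaining neighbour. It is therefore conditionally normal, with variance $1+O(\tau)$ and mean $O(\tau)$ times that neighbour. Integrating it out changes only the coefficient of the neighbour's square, by $O(\tau^2)$.

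We call the resulting nuisance sequence a *perturbation of size $\tau$ at $t$*, and denote it also by $\omega$. The perturbation $0$ is white noise. All measures below have finite support.

**Lemma 6.1.** *For every admissible graph, $n\ge1$ and multi-index $\mathbf l$ with $|\mathbf l|\le n$, there is a signed measure $\nu$ on perturbations of size $\tau$ with*

$$\|\nu\|_{TV}\le(C/\tau)^n,\qquad\Big\|\int\mathcal L_\omega\,\nu(\mathrm d\omega)-\frac{y^{\mathbf l}}{\mathbf l!}\Big\|_2\le(C\tau)^n.$$

*Proof.* Consider Lagrange interpolation at the nodes $\tau j/(2n)$, $j=0,\dots,2n$. Let $\lambda_l$ give node $j$ a mass equal to the coefficient of $x^l$ in the $j$th Lagrange polynomial. Then $\int x^{l'}\mathrm d\lambda_l=I(l'=l)$ for $l'\le2n$, and

$$\|\lambda_l\|_{TV}\le\tau^{-l}\sum_{j=0}^{2n}\frac{(4n)^{2n}}{j!(2n-j)!}\le(4e)^{2n}\tau^{-l}.$$

Let $\lambda$ be the product of these measures over the components of $\mathbf l$, so that $\|\lambda\|_{TV}\le(C/\tau)^n$. The Taylor polynomial of degree $2n$ of $e^{\omega'y}$ integrates to $y^{\mathbf l}/\mathbf l!$. The Taylor remainder is at most $(\tau/\tau_0)^{2n}\exp(\tau_0\sum_l|y_l|)$ in absolute value. Take $\nu(\mathrm d\omega)=\mathrm Ee^{\omega'y}\,\lambda(\mathrm d\omega)$. □

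At white noise, the score for $\theta_t$ is $X_tZ_t$. The next lemma shows that perturbations reproduce all but a small part of it.

**Lemma 6.2.** *Let $(p,i)\neq(2,1)$ and $n\ge1$. Put $n'=n$ if $2i>p$, and $n'=3n$ otherwise. There are a polynomial $F_t$ in the variables $X_{t-j}$, $1\le j\le2p$, $j\ne i$, and a signed measure $\nu_t$ of total mass zero on perturbations of size $\tau$ at $t$, such that*

$$\|\nu_t\|_{TV}\le(C/\tau)^{n'},\qquad\Big\|\int\mathcal L_\omega\,\nu_t(\mathrm d\omega)-X_tZ_t(1-F_t)\Big\|_2\le(C\tau)^{n'}.\tag{6.1}$$

*Moreover $\mathrm EF_t^2\le Cn^{-d/2}$, and $\mathrm EF_t^2=1/V_{n,d}$ if $2i>p$.*

*Proof.* Let $F^{(d)}=K_{n,d}/V_{n,d}$, with the polynomial $K_{n,d}$ defined in (A.1). By Lemma A.1, $F^{(d)}(0)=1$ and $\mathrm E(F^{(d)})^2=1/V_{n,d}$. By (A.1), $1-F^{(d)}(w)$ is a linear combination of the terms

$$\prod_j\frac{(w_j^2)^{l_j}}{l_j!},\qquad 1\le\sum_j l_j\le n-1,$$

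whose coefficients have absolute sum at most $C^n$.

Suppose first that $2i>p$, and take $F_t=F^{(d)}(W_t)$. Every term of $1-F_t$ contains a factor $X_{t-j}^2$ with $j\le p$ and $j\ne i,2i$. Write

$$X_tX_{t-i}X_{t-j}^2=(X_tX_{t-j})(X_{t-j}X_{t-i}).\tag{6.2}$$

The two edges have lengths $j$ and $|i-j|$, both different from $i$, and they form an admissible graph. Thus $X_tZ_t(1-F_t)$ is a combination of monomials $y^{\mathbf l}/\mathbf l!$ with $|\mathbf l|\le n$, each belonging to an admissible graph.

Now let $2i\le p$, so that $p\ge3$. Choose $i^*\in\{p+1,\dots,p+i\}$ with $i^*\ne3i$. This is possible because there are at least two candidates if $i\ge2$, and $p+1>3$ if $i=1$. Let $W_t^-$ be $W_t$ without $X_{t-2i}$, and put

$$F_t=F^{(d-1)}(W_t^-)\Big[1-\big(1-F^{(1)}(X_{t-2i})\big)\big(1-F^{(1)}(X_{t-i^*})\big)\Big].$$

Then $\mathrm EF_t^2\le9/(V_{n,d-1}V_{n,1})\le Cn^{-d/2}$. Every term of $1-F_t$ is either covered by (6.2) or contains $X_{t-2i}^2X_{t-i^*}^2$. In the latter case write

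$$X_tX_{t-i}X_{t-2i}^2X_{t-i^*}^2=(X_tX_{t-2i})(X_{t-2i}X_{t-i^*})(X_{t-i}X_{t-i^*}).$$

The lengths $2i$, $i^*-2i$ and $i^*-i$ lie in $\{1,\dots,p\}\setminus\{i\}$, and the graph is again admissible. Here $|\mathbf l|\le3n$.

In both cases the coefficients have absolute sum at most $C^n$. Applying Lemma 6.1 with $n'$ to each term gives (6.1). Since $\mathrm E\mathcal L_\omega=1$ and $\mathrm EX_tZ_t(1-F_t)=0$, the total mass is at most $(C\tau)^{n'}$ in absolute value. We subtract it at the perturbation $0$. □

*Proof of Proposition 3.3.* Call $t\in B$ *inner* if $t-2p\in B$. For other times, and for all times in case (c), put $\nu_t=0$ and $F_t=1$. For inner times use Lemma 6.2, with the following choices.

- In case (a), $\tau$ is a small constant with $C\tau\le1/2$, and $n=\lfloor c\log T\rfloor$ with $c$ so small that $(C/\tau)^{3n}\le T^{1/8}$.
- In case (b), $\tau=cT^{-H}$ with $c$ small, so that $\|\nu_t\|_{TV}\le CT^{nH}$.

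In every case $\mathrm EF_t^2\le1/V$ for inner $t$. Moreover, for some $c_0>0$, both $\bar h(1+\|\nu_t\|_{TV})$ and the approximation error in (6.1) are $O(T^{-c_0})$.

Independently in each block, draw one perturbation from the probability measure

$$\pi_{B,h}=(1-s_B)\delta_0+\sum_{t\in B}(\bar h|\nu_t|-h_t\nu_t),\qquad s_B=\bar h\sum_{t\in B}\|\nu_t\|_{TV}=O(LT^{-c_0}).$$

Interpolate the resulting values linearly. This defines $\Pi_h$. The nuisance values are within $C\tau$ of white noise, so Assumption 3 holds. In case (b) their Hölder constant is at most $C\tau T^H\le C_H$.

Fix a block $B$. Let $\mathcal L_{h,\omega}$ be the conditional density of $(X_t)_{t\in B}$ given the past, divided by the standard normal density. Thus $\mathcal L_{0,\omega}=\mathcal L_\omega$. The perturbation in $B$ is independent of the past, so the corresponding ratio for the mixture is

$$\bar{\mathcal L}=\int\mathcal L_{h,\omega}\,\pi_{B,h}(\mathrm d\omega)\ge(1-s_B)\mathcal L_{h,0}.\tag{6.3}$$

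Writing $\partial_t=\partial/\partial h_t$, we have

$$\partial_t\bar{\mathcal L}=\int\partial_t\mathcal L_{h,\omega}\,\pi_{B,h}(\mathrm d\omega)-\int\mathcal L_{h,\omega}\,\nu_t(\mathrm d\omega).\tag{6.4}$$

From now on, norms refer to the law under which the past follows the mixture and the block is independent standard normal noise. Let $Q$ be the sum of squares of the block and of the $p$ preceding values. These $p$ values follow a mixture of centred normal laws with bounded covariance. Hence $\|Q\|_q\le CL$ and $\|e^{C\bar hQ}\|_q\le C$ for each fixed $q$ and large $T$.

The Gaussian likelihood gives

$$|\log(\mathcal L_{h,\omega}/\mathcal L_\omega)|\le C\bar hQ,\qquad|\partial_t\log\mathcal L_{h,\omega}|\le CQ,\qquad\partial_t\log\mathcal L_{h,0}=Z_t(X_t-h_tZ_t).$$

Since $\|\mathcal L_\omega\|_4\le C$, Hölder's inequality yields

$$\big\|\mathcal L_{h,0}^{-1/2}\mathcal L_{h,\omega}-\mathcal L_\omega\big\|_2+\big\|\mathcal L_{h,0}^{-1/2}\partial_t\mathcal L_{h,0}-X_tZ_t\big\|_2\le CL\bar h,\qquad\big\|\mathcal L_{h,0}^{-1/2}\partial_t\mathcal L_{h,\omega}\big\|_2\le CL.$$

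Inserting these bounds and (6.1) into (6.4), we obtain

$$\big\|\mathcal L_{h,0}^{-1/2}\partial_t\bar{\mathcal L}-X_tZ_tF_t\big\|_2\le CL^2T^{-c_0}.$$

The variables $X_tZ_tF_t$, $t\in B$, are orthogonal, because $Z_tF_t$ depends only on earlier observations. Their second moments are at most $1/V$ for inner times and at most $C$ for the other $2p$ times. By (6.3), the information in the block is therefore at most

$$\frac1{1-s_B}\Big\|\sum_{t\in B}w_t\mathcal L_{h,0}^{-1/2}\partial_t\bar{\mathcal L}\Big\|_2^2\le\frac{1+o(1)}V\sum_{t\in B}w_t^2+C\max_{t\in B}w_t^2.$$

The scores of successive blocks are martingale differences. Summing over $B$ gives (3.2). □

## 7. Derivation of the properties of the empirical coefficients

We use two inequalities for martingale differences $D_t$ and $q\ge2$ (Hall and Heyde 1980, Theorems 2.10 and 2.12). Burkholder's inequality gives $\|\sum D_t\|_q\le C(\sum\|D_t\|_q^2)^{1/2}$. For a sequence that splits into $s$ such subsequences, this bound is multiplied by $s^{1/2}$. Rosenthal's inequality states that

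$$\mathrm E\Big|\sum D_t\Big|^q\le C\,\mathrm E\Big(\sum\mathrm E(D_t^2\mid\text{past})\Big)^{q/2}+C\sum\mathrm E|D_t|^q.$$

### 7.1. Proof of Proposition 3.1

Condition (b) of Assumption 4 implies (a), so (a) is available in both cases. Put $\gamma'=\min\{\gamma,1\}$. For $t>p$ we can write

$$(Z_t,W_t')'=\mu_t+\Omega_t(\varepsilon_{t-1},\dots,\varepsilon_{t-p})'.$$

Here $\Omega_t$ is deterministic, $\Omega_t$ and $\Omega_t^{-1}$ are bounded, and $\mu_t$ is a linear function of $X_{t-p-1},\dots,X_{t-2p}$ with bounded coefficients. Given $\mathcal G_{t-p-1}$, the vector thus has a density $f_t(\cdot-\mu_t)$. Uniformly in $t$, the function $f_t$ has bounded Hölder norm of order $\gamma$ and is bounded below on compact sets. In case (b), also $|\hat f_t(x)|\le C\exp(-c|x|^\alpha)$.

*The numerator.* By (2.1),

$$\mathrm E\big((X_t-\theta_tZ_t)g_t\mid\mathcal G_{t-p-1}\big)=b_t'\int wK_\Lambda(w)u(w)\,\mathrm dw,\qquad u(w)=\int_{-1}^1zf_t((z,w)-\mu_t)\,\mathrm dz.$$

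This is $O(\Delta)$, whatever the value of $\mu_t$. In case (a), expand $u$ at zero and use that all moments of $K$ of positive order vanish. In case (b), use Parseval's identity: the Fourier transform of $wK_\Lambda(w)$ is bounded and vanishes on the ball of radius $\Lambda$, while $|\hat u(x)|\le C\exp(-c|x|^\alpha)$.

Let $\xi_t$ be $(X_t-\theta_tZ_t)g_t$ minus this conditional mean. Since $f_t$ is bounded,

$$\mathrm E(|\xi_t|^q+|Z_tg_t|^q\mid\mathcal G_{t-p-1})\le C\Lambda^{d(q-1)},\qquad1\le q\le16.$$

The $\xi_t$ split into $p+1$ martingale difference sequences. For $2\le q\le16$, Rosenthal's inequality gives

$$\Big\|\sum w_t\xi_t\Big\|_q\le C\Lambda^{d/2}\Big(\sum w_t^2\Big)^{1/2}+C\Lambda^{d(1-1/q)}\Big(\sum|w_t|^q\Big)^{1/q}.\tag{7.1}$$

This also holds conditionally on $\mathcal G_{t_1-p-1}$ if $w_t=0$ for $t<t_1$. The same bound applies to the conditionally centred versions of $Z_tg_t$ and $|Z_tg_t|$. For an average over a cell, the right-hand side is $O(\eta^{1/2})$, because $\Lambda^d/\#\mathcal I\le\eta$.

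*The denominator.* We have

$$\rho_t:=\mathrm E(Z_tg_t\mid\mathcal G_{t-p-1})=\int_{-1}^1z^2f_t((z,0)-\mu_t)\,\mathrm dz+O(\Lambda^{-\gamma'}).$$

Assumption 3 gives $\mathrm E|\mu_t|^2\le C$, so $\mathrm E\rho_t\ge c$ for large $\Lambda$.

As a function of $\mu_t$, $\rho_t$ is bounded and Hölder continuous of order $\gamma'$, uniformly in $\Lambda$. Replacing $\varepsilon_{t-l}$ by an independent copy therefore changes $\rho_t$ by at most $C\varrho^{\gamma'l}$ in $L_4$. As in Wu (2005), Jensen's inequality gives the same bound for $\mathrm E(\rho_t\mid\mathcal G_{t-l})-\mathrm E(\rho_t\mid\mathcal G_{t-l-1})$. For each $l$ these are martingale differences in $t$. Apply Burkholder's inequality and sum over $l$. Together with (7.1), this shows that the average $\bar D$ of $Z_tg_t$ over a cell $\mathcal I$ satisfies

$$\rho_{\mathcal I}:=\mathrm E\bar D\ge c,\qquad\|\bar D-\rho_{\mathcal I}\|_4\le C\eta^{1/2}.$$

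*The ratio.* Let $\theta$ be one of the values $\theta_t$, $t\in\mathcal I$, and let $o_{\mathcal I}$ be the oscillation of $a_i$ on the cell. Let $\bar N$ and $\bar\xi$ be the cell averages of $(X_t-\theta Z_t)g_t$ and $\xi_t$. The bounds above give

$$\|\bar\xi\|_4\le C\eta^{1/2},\qquad\|\bar N-\bar\xi\|_4\le C(\Delta+o_{\mathcal I}).$$

On the cell we have

$$|\tilde a-\theta-\bar N/\rho_{\mathcal I}|\le C\big(\bar N^2+(\bar D-\rho_{\mathcal I})^2\big).$$

Indeed, if $|\bar N|$ and $|\bar D-\rho_{\mathcal I}|$ are both at most $\rho_{\mathcal I}/2$, no truncation occurs and $\tilde a-\theta=\bar N/\bar D$. Otherwise the inequality follows from the boundedness of $\tilde a-\theta$.

Put $e=\bar\xi/\rho_{\mathcal I}$ on $\mathcal I$ and $R=\tilde a-a_i-e$. Then $\|R(u)\|_2\le C(\eta+\Delta+o_{\mathcal I})$ on the cell. By the Cauchy–Schwarz inequality, $\sum_{\mathcal I}o_{\mathcal I}^2\,\#\mathcal I/T\le9\eta^2\|a_i'\|^2$. This proves the bound for $R$.

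Finally, for $2^j\le1/\eta$ we have $e_{jk}=\sum w_t\xi_t$, where the weights are $O(2^{j/2}/T)$ and are confined to the cells that meet the support of $\psi_{jk}$. These cells contain $O(T2^{-j})$ times. The conditional form of (7.1) bounds the $L_{16}$ norm of $e_{jk}$ by

$$C\eta+C\eta(2^j\eta^2)^{1/2-1/16}\le C\eta.$$

If $C_*$ is large, the $e_{jk'}$ with $k'\le k-C_*$ are measurable with respect to the conditioning $\sigma$-field. This proves (3.1). The bound for $\int e$ is (7.1) with $q=2$ and $w_t=1/(T\rho_{\mathcal I})$. □

### 7.2. Proof of Proposition 3.2

*Construction.* Let $n=\lfloor1/(2H)\rfloor$ and $U_t=(X_t,Z_t,W_t')'$. For $t>p$, the matrices $\operatorname{cov}(U_t)$ lie in a fixed compact set of positive definite matrices. Let $\chi$ be a smooth function that equals one near this set and has compact support in the positive definite cone.

Regard a positive definite matrix $S$ as the covariance of a vector $u=(x,z,w)$. Let $b(S)$ be the coefficient of $w$ in the regression of $x$ on $(z,w)$. Let $\zeta(S)$ and $v(S)$ be the coefficient and the residual variance in the regression of $z$ on $w$, and let $S_w$ be the covariance of $w$. With $K_{n,d}$ from (A.1), define

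$$g_S(z,w)=v(S)^{-1}\big(z-\zeta(S)'w\big)K_{n,d}(S_w^{-1/2}w),$$

$$\Psi(S;u,\vartheta)=\vartheta+\chi(S)\big(x-\vartheta z-b(S)'w\big)g_S(z,w).$$

Put $N=\lceil T^\kappa\rceil$ and $\delta=(N/T)^H$. Since $(n+1)H>1/2$, we can choose $\kappa\in(0,1/(2r+1)]$ so small that

$$\delta\le N^{-1/2},\qquad\delta^{n+1}+\delta(N/T)^{1/2}=o(T^{-1/2}).\tag{7.2}$$

Fix $M\ge n+1$ with $N^{-(M+1)/2}\le T^{-1}$. Consider the windows

$$\mathcal I_{t,j}=\{t-(2j+2)N+1,\dots,t-(2j+1)N\},\qquad j=0,\dots,M+1.$$

For $j\le M$, let $S_{t,j}$ be the average of $U_sU_s'$ over $\mathcal I_{t,j}$. Let $\mathcal P_t$ be the operator (A.2) built from these matrices.

Put $N_1=(2M+4)N$ and $Y_t^{(0)}=0$. For $l\ge1$ and $t>(l+1)N_1$, define

$$Y_t^{(l)}=\mathcal P_t\Psi(\,\cdot\,;U_t,\bar Y_t^{(l-1)}),\qquad\bar Y_t^{(l-1)}=\frac1N\sum_{s\in\mathcal I_{t,M+1}}Y_s^{(l-1)}.$$

Set $Y_t=Y_t^{(n+1)}$ for $t>t_0:=(n+2)N_1$, and $Y_t=0$ otherwise. The raw estimate $\tilde a$ is the step function with values $Y_t$.

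*Reduction to finite memory.* Let $\ell=\lceil(\log T)^2\rceil$, and replace each vector $U_t$ by $\mathrm E(U_t\mid\varepsilon_{t-\ell+1},\dots,\varepsilon_t)$. This changes $U_t$ by $O(\varrho^\ell)$ in every $L_q$. The $Y_t$ are smooth functions of these vectors, with derivatives bounded by polynomials of fixed degree. They therefore change by $O(T^{-2})$ in $L_2$, an error that we assign to $R$.

We keep the notation for the modified variables and write $\Sigma_t=\operatorname{cov}(U_t)$. Equation (2.1) still holds for the components of $U_t$, with $\varepsilon_t$ independent of $(Z_t,W_t)$. In addition, $U_t,S_{t,0},\dots,S_{t,M}$ and $\bar Y_t^{(l-1)}$ are now independent.

The covariance $\Gamma_t$ of the original state vector satisfies $\Gamma_t=A_t\Gamma_{t-1}A_t'+\operatorname{diag}(\sigma_t^2,0,\dots,0)$. For $|t-s|\le N_1$, Assumptions 2 and 5 give

$$\Gamma_t-\Gamma_s=A_t(\Gamma_{t-1}-\Gamma_{s-1})A_t'+O(\delta).$$

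Iterating and using Assumption 3, we find $|\Sigma_t-\Sigma_s|\le C\delta$ if also $s,t\ge N$. Furthermore $|\operatorname{cov}(U_s,U_t)|\le C\varrho^{|t-s|}$, and all $L_q$ norms of Gaussian polynomials of degree two are comparable. Hence

$$|\mathrm ES_{t,j}-\Sigma_t|\le C\delta,\qquad\|S_{t,j}-\Sigma_t\|_q\le CN^{-1/2},$$

and Lemma A.2 applies to $\mathcal P_t$.

*Bias.* For fixed $S$ and $\vartheta$, equation (2.1) gives

$$\mathrm E\Psi(S;U_t,\vartheta)=\theta_t+G_1(S)+(\theta_t-\vartheta)G_2(S),$$

where

$$G_1(S)=\frac{\chi(S)}{v(S)}\big(b(\Sigma_t)-b(S)\big)'\,\mathrm E\big[W_tW_t'K_{n,d}(S_w^{-1/2}W_t)\big]\,\big(\zeta(\Sigma_t)-\zeta(S)\big),$$

$$G_2(S)=\chi(S)\,\mathrm E[Z_tg_S(Z_t,W_t)]-1.$$

Both functions have bounded derivatives of every order. By Lemma A.1, $G_1(S)=O(|S-\Sigma_t|^{n+1})$ and $G_2(\Sigma_t)=0$. Since $U_t$ is independent of $\mathcal G_{t-\ell}$,

$$\mu_t^{(l)}:=\mathrm E(Y_t^{(l)}\mid\mathcal G_{t-\ell})-\theta_t=\mathcal P_tG_1+(\theta_t-\bar Y_t^{(l-1)})\mathcal P_tG_2.\tag{7.3}$$

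Let $\Delta_l=\max_t|\mathrm EY_t^{(l)}-\theta_t|$. The two factors in the last product are independent. Lemma A.2 and the Hölder continuity of $a_i$ therefore give

$$\Delta_l\le C(\delta^{n+1}+T^{-1})+C\delta\big(\Delta_{l-1}+(N/T)^{1/2}\big).$$

As $\Delta_0\le C$, we conclude from (7.2) that

$$\max_{t>t_0}|\mathrm EY_t-\theta_t|=o(T^{-1/2}).\tag{7.4}$$

*Fluctuations.* By induction on $l$, all $Y_t^{(l)}$ have bounded moments of every order. By (7.3) and Lemma A.2, $\|\mu_t^{(l)}\|_q\le CN^{-1/2}$. The variables $Y_t^{(l)}-\theta_t-\mu_t^{(l)}$ split into $\ell$ martingale difference sequences. Hence $\|\bar Y_t^{(n)}-\theta_t\|_q\le C(\ell/N)^{1/2}$.

Put

$$\xi_t=\Psi(\Sigma_t;U_t,\theta_t)-\theta_t=\sigma_t\varepsilon_t\,g_{\Sigma_t}(Z_t,W_t).$$

We apply Lemma A.2 to (7.3) once more. We also apply it to $\Psi(\cdot\,;u,\vartheta)-\Psi(\Sigma_t;u,\vartheta)$, whose derivatives are bounded by a polynomial in $(u,\vartheta)$. This yields

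$$\|\mu_t^{(n+1)}\|_q\le C\ell^{1/2}/N,\qquad\|Y_t-\theta_t-\xi_t\|_q\le C(\ell/N)^{1/2}.$$

Now $Y_t-\theta_t-\mu_t^{(n+1)}-\xi_t$ splits into $\ell$ martingale difference sequences. Likewise, $\mu_t^{(n+1)}-\mathrm E\mu_t^{(n+1)}$ splits into $O(N)$ sequences of independent variables. Consequently,

$$\Big\|\sum_{t>t_0}w_t(Y_t-\mathrm EY_t-\xi_t)\Big\|_q\le C\ell N^{-1/2}\Big(\sum w_t^2\Big)^{1/2}.\tag{7.5}$$

The $\xi_t$ are martingale differences whose moments are bounded independently of $\mathcal F$. By Lemma A.1, $\mathrm E\xi_t^2=V_{n,d}\,\sigma_t^2/v(\Sigma_t)$.

*Conclusion.* Let $e$ be the step function with values $Y_t-\mathrm EY_t$. Its wavelet coefficients have weights with $\sum w_t^2\le1/T$, so $\|e_{jk}\|_{16}\le CT^{-1/2}$. The $Y_t$ have memory $O(N)=o(T^{1/2})$. For $2^j\le T^{1/2}$, the coefficient $e_{jk}$ is therefore independent of those with $k'\le k-C_*$, and (3.1) follows.

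The first $t_0$ times contribute $O(N/T)$ to $\mathrm E\|R\|^2$. The bias and the discretization of $a_i$ contribute $O(1/T)$. Our choice of $\kappa$ gives the asserted bound.

For constant $a_i$, (7.4) and (7.5) give

$$T\,\mathrm E\Big(\int\tilde a-a_i\Big)^2\le V_{n,d}\max_{t>t_0}\frac{\sigma_t^2}{v(\Sigma_t)}+o(1).$$

If $i=p$, then in terms of the original process

$$v(\Sigma_t)=\frac{\det\Gamma_{t-1}}{\det\operatorname{cov}(W_t)}+o(1),\qquad\sigma_t^2\le\operatorname{var}(X_t\mid W_t)=\frac{\det\Gamma_t}{\det\operatorname{cov}(W_t)}.$$

Since $\Gamma_t-\Gamma_{t-1}=O(\delta)$, the maximum is at most $1+o(1)$. □

## Appendix

For $w\in\mathbb R^d$ and $n\ge1$, let

$$K_{n,d}(w)=\sum_{l=0}^{n-1}\binom{n-1+d/2}{n-1-l}\frac{(-|w|^2/2)^l}{l!}.\tag{A.1}$$

This is the Laguerre polynomial $\mathsf L_{n-1}^{(d/2)}$ evaluated at $|w|^2/2$.

**Lemma A.1.** *(i) If $W\sim N(0,I_d)$, then $\mathrm E[K_{n,d}(W)P(W)]=P(0)$ for every polynomial $P$ of degree at most $2n-2$. In particular, $\mathrm EK_{n,d}(W)=1$ and $\mathrm EK_{n,d}(W)^2=K_{n,d}(0)=V_{n,d}$.*

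*(ii) If $W\sim N(0,\Omega)$, then $\mathrm E[WW'K_{n,d}(W)]=O(|\Omega-I_d|^{n-1})$ as $\Omega\to I_d$.*

*Proof.* (i) Averaging over spheres reduces the claim to $P=x^l$, $l\le n-1$, where $x=|w|^2/2$. This variable has density proportional to $x^{d/2-1}e^{-x}$. For $l\ge1$ the claim is the orthogonality of $\mathsf L_{n-1}^{(d/2)}$ to $x^{l-1}$ under the weight $x^{d/2}e^{-x}$. For $l=0$ it follows from the identity $\mathsf L_{n-1}^{(d/2)}=\sum_{j<n}\mathsf L_j^{(d/2-1)}$.

(ii) At $\Omega=I_d$, a derivative of order $l$ of the normal density with respect to $\Omega$ equals that density times a polynomial of degree at most $2l$. After multiplication by $ww'$, this polynomial vanishes at zero and has degree at most $2l+2$. By (i), the derivatives of the expectation of orders $0,\dots,n-2$ vanish. □

For a smooth function $G$ of a symmetric matrix and symmetric matrices $S_0,\dots,S_M$, define

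$$\mathcal PG=\sum_{l=0}^M\frac1{l!}\binom Ml^{-1}\sum_{1\le j_1<\dots<j_l\le M}G^{(l)}(S_0)[S_{j_1}-S_0,\dots,S_{j_l}-S_0].\tag{A.2}$$

**Lemma A.2.** *Let $S_0,\dots,S_M$ be independent, with $\|S_j-\Sigma\|_q\le C_qN^{-1/2}$ for all $q$ and $|\mathrm ES_j-\Sigma|\le C\delta$, where $\delta\le N^{-1/2}$. Suppose that the derivatives of $G$ of orders $0,\dots,M+1$ are bounded by $A$. Suppose also that those of orders less than $s$ vanish at $\Sigma$, where $1\le s\le M$. Then*

$$\|\mathcal PG\|_q\le CAN^{-s/2},\qquad|\mathrm E\mathcal PG|\le CA\big(\delta^s+N^{-(M+1)/2}\big).$$

*Proof.* Let $P$ be the Taylor polynomial of $G$ of degree $M$ at $S_0$. The expression (A.2) is symmetric in $S_1,\dots,S_M$, affine in each of them, and equal to $P(S)$ when they all equal $S$. These properties determine it uniquely: it is the polar form of $P$ (Ramshaw 1989). It is therefore unchanged if $(G,S_0)$ is replaced by $(P,\Sigma)$.

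Put $x_0=|S_0-\Sigma|$ and $x=\max_{j\ge1}|S_j-\Sigma|$. Taylor's theorem gives $|P^{(l)}(\Sigma)-G^{(l)}(\Sigma)|\le CAx_0^{M+1-l}$. Hence

$$|\mathcal PG|\le CA\Big(\sum_{l=s}^Mx^l+\sum_{l=0}^Mx^lx_0^{M+1-l}\Big),$$

which proves the first bound. By independence and the affine dependence on each argument, $\mathrm E\mathcal PG$ is unchanged if $S_1,\dots,S_M$ are replaced by their means. The same inequality with $x\le C\delta$ then proves the second bound. □
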